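# A direct proof of pattern preservation for dissipative optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Della Rossa, Freddi and Alves Lima proved that dissipativity with a coercive storage function implies *pattern preservation*: weak* limits of finite-horizon minimizing controls are optimal on the infinite horizon. Their theorem concerns control-affine Carathéodory–Lipschitz systems with $L^p$ controls, $1<p\le\infty$, and lower semicontinuous running costs that are convex in the control and bounded below by an integrable function of time. We give a short, self-contained proof. It uses no $\Gamma$-convergence and no compactness argument for the states, and it applies the dissipation inequality only once, to the limit trajectory. Two hypotheses of the original statement turn out to be unnecessary.

## 1 Introduction

An optimal control problem can be posed on a bounded interval $[0,T]$ or on the half-line $[0,\infty)$.

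On a bounded interval, Pontryagin's principle comes with a terminal condition for the co-state, and it often reveals the shape of the optimal controls. On the half-line this condition is missing. One would therefore like to solve the finite-horizon problems first and then let $T\to\infty$. Della Rossa and Freddi [2] call a family of problems *pattern preserving* when this procedure is legitimate (Definition 2.2 below). They derive the property from equi-coercivity and $\Gamma$-convergence.

Della Rossa, Freddi and Alves Lima [1, Theorem 3.3] then showed that, for control-affine systems with costs convex in the control, it follows from dissipativity in the sense of Willems [3] with a coercive storage function. Theirs is the only proof of this theorem that we know of. It has three parts.

- Equi-coercivity comes from an a priori bound on the states, a $W^{1,q}_{\rm loc}$ estimate and a compact embedding [1, Proposition 3.5].
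- $\Gamma$-convergence comes from a distributional limit in the state equation, the De Giorgi–Ioffe theorem, an estimate of the cost after the final time and a recovery sequence [1, Lemma 3.7 and Proposition 3.8].
- An abstract criterion adapted from [2] combines the two [1, Theorem 2.6].

In this paper we reverse the order of the argument. The limit control is given, so its trajectory is known in advance on some maximal interval $[0,\theta)$ and need not be produced by compactness. On compact subintervals of $[0,\theta)$, Gronwall's inequality gives convergence of the states, and semicontinuity bounds the cost of the limit trajectory. Only then does dissipativity enter: a trajectory with bounded cost is bounded, so $\theta=\infty$. We never estimate the finite-horizon pairs after their final times, and we need no recovery sequence. As a result, two hypotheses of [1] can be dropped (Remark 3.3).

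The ingredients are classical, and we claim only their arrangement. Lemma 2.3 is a computation from the proof of [2, Theorem 2.7]. Lemma 3.4 adapts the Gronwall argument of Trélat [4, Proposition 3.3]; see also Sontag [5]. Lemma 3.5 is a case of the De Giorgi–Ioffe theorem [6]. We prove it in full by the Mazur–Fatou method (compare Berkovitz [7] and Ekeland and Temam [8, Chapter VIII]), with the standard device of adding a small superlinear term. Reduction to bounded intervals is customary in infinite-horizon existence theory [9, 10], and direct limits of finite-horizon minimizers are studied in other settings in [11, 12].

Section 2 describes the problems. Section 3 states and proves the theorem. Section 4 shows what the proof gives without dissipativity, and Section 5 concludes.

**Notation:** We fix $p\in(1,\infty]$ and write $p'<\infty$ for its conjugate exponent. The function $\mathbf 1_A$ equals $1$ on $A$ and $0$ elsewhere, while $\chi_A$ equals $0$ on $A$ and $+\infty$ elsewhere. A *normal convex integrand* is a function $f:(0,\infty)\times\mathbb R^n\times\mathbb R^m\to(-\infty,+\infty]$ that is Lebesgue $\otimes$ Borel measurable and, for almost all $t$, lower semicontinuous in $(x,u)$ and convex in $u$. In the hypotheses, exceptional null sets of times do not depend on $(x,u)$.

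## 2 Preliminaries: the problems and their patterns

The control space is $\mathcal U=L^p((0,\infty),\mathbb R^m)$ with the weak* topology. Recall that weak* convergent sequences are bounded in norm. The state space $\mathcal X$ consists of the locally absolutely continuous maps $[0,\infty)\to\mathbb R^n$; it needs no topology here.

Consider functionals $\mathcal F_T:\mathcal U\times\mathcal X\to(-\infty,+\infty]$ for $T\in(0,\infty]$, and final times $0\le T_k\to\infty$. The following definitions are those of [1, 2].

**Definition 2.1.** A control $u$ is *optimal* for $\mathcal F_T$ if $\mathcal F_T(u,x)=\inf\mathcal F_T$ for some $x\in\mathcal X$. A sequence $(u_k,x_k)$ is *minimizing* for $(\mathcal F_{T_k})$ if
$$\liminf_{k\to\infty}\mathcal F_{T_k}(u_k,x_k)=\liminf_{k\to\infty}\,\inf\mathcal F_{T_k}.$$

**Definition 2.2 (Pattern preservation).** Suppose that, for some $N$ independent of $k$,
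$$u_k=\sum_{j=1}^N u_j^k\,\mathbf 1_{I_j^k}\ \text{ a.e. on }[0,T_k],\qquad I_j^k:=[\tau_{j-1}^k,\tau_j^k),\tag{1}$$
where $0=\tau_0^k\le\dots\le\tau_N^k=T_k$ and, for each $j$, we have $\tau_j^k\to\tau_j^\infty$ in $[0,\infty]$ and $u_j^k\to u_j^\infty$ in $\mathcal U$. The *limit control* of such a sequence is
$$u_\infty:=\sum_{j=1}^N u_j^\infty\,\mathbf 1_{I_j^\infty}\in\mathcal U,\qquad I_j^\infty:=[\tau_{j-1}^\infty,\tau_j^\infty),\tag{2}$$
with $[\infty,\infty)=\varnothing$. The family $(\mathcal F_T)$ is *$(T_k)$-pattern preserving* if the limit control of every minimizing sequence of this form is optimal for $\mathcal F_\infty$.

The piecewise structure is used only through the following fact.

**Lemma 2.3.** *In the situation of (1) and (2), $u_k\to u_\infty$ weakly\* in $L^p(0,T)$ for every finite $T$.*

*Proof.* Let $\varphi\in L^{p'}((0,T),\mathbb R^m)$. Since $p'<\infty$, dominated convergence gives $\varphi\mathbf 1_{I_j^k}\to\varphi\mathbf 1_{I_j^\infty}$ in $L^{p'}$. Pairing this with $u_j^k\to u_j^\infty$ and summing over $j$ yields $\int_0^T u_k\cdot\varphi\to\int_0^T u_\infty\cdot\varphi$. ∎

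### 2.1 The controlled ODE

Given $x_0\in\mathbb R^n$, the state equation is
$$x'(t)=a(t,x(t))+b(t,x(t))u(t),\qquad x(0)=x_0,\tag{3}$$
where $a$ takes values in $\mathbb R^n$ and $b$ in $\mathbb R^{n\times m}$.

**Assumption 1 (Dynamics).** The maps $a$ and $b$ are measurable in $t$, with $|a(\cdot,0)|\in L^1_{\rm loc}([0,\infty))$ and $|b(\cdot,0)|\in L^{p'}_{\rm loc}([0,\infty))$. For each compact $H\subset\mathbb R^n$ there are $A_H\in L^1_{\rm loc}([0,\infty))$ and $B_H\in L^{p'}_{\rm loc}([0,\infty))$ such that, for almost all $t$ and all $y,z\in H$,
$$|a(t,y)-a(t,z)|\le A_H(t)|y-z|,\qquad |b(t,y)-b(t,z)|\le B_H(t)|y-z|.$$

By Carathéodory's theory [13, Section I.5], each $u\in\mathcal U$ determines a unique maximal solution $x^u$ of (3), defined on an interval $[0,\theta(u))$. If $x^u$ is bounded, then $\theta(u)=\infty$.

### 2.2 Problems with increasing horizon

**Assumption 2 (Cost).** The running cost $\ell$ is a normal convex integrand, and $\ell(t,x,u)\ge-\gamma(t)$ for almost all $t$ and all $(x,u)$, where $0\le\gamma\in L^1(0,\infty)$.

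For $T\in(0,\infty]$ we set
$$\mathcal J_T(u,x):=\int_0^T\ell(t,x(t),u(t))\,dt,\qquad \mathcal F_T:=\mathcal J_T+\chi_{\mathcal A_T},$$
where $\mathcal A_\infty:=\{(u,x^u):u\in\mathcal U,\ \theta(u)=\infty\}$. For finite $T$, two choices of the admissible set $\mathcal A_T$ appear in [1], and we allow either.

- *Free tails.* The set $\mathcal A_T$ consists of the pairs $(u,x)\in\mathcal U\times\mathcal X$ with $\theta(u)>T$ and $x=x^u$ on $[0,T]$.
- *Prescribed tails.* One also requires $x(t)=x(T)e^{-(t-T)}$ and $u(t)=u_f(t,x(t))$ for almost all $t>T$. Here $u_f$ is a given Borel map such that, for each compact $K\subset\mathbb R^n$, some $\alpha_K\in L^p(0,\infty)$ satisfies $|u_f(t,y)|\le\alpha_K(t)$ for almost all $t$ and all $y\in K$.

In both cases,
$$\text{every pair in }\mathcal A_\infty\text{ agrees on }[0,T]\text{ with a pair in }\mathcal A_T.\tag{4}$$
For free tails, take the pair itself. For prescribed tails, redefine it after time $T$ by the two formulas above. The new state is bounded and locally absolutely continuous, so the new control is measurable and belongs to $L^p$.

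## 3 Dissipativity and pattern preservation

**Definition 3.1 (Dissipativity).** The system (3) is *dissipative* with respect to $\ell$ if there is a *storage function* $S:\mathbb R^n\to[0,\infty)$ such that
$$S(x^u(T))\le S(x_0)+\int_0^T\ell(t,x^u(t),u(t))\,dt\tag{5}$$
for all $x_0\in\mathbb R^n$, $u\in\mathcal U$ and $0\le T<\theta(u)$. The function $S$ is *coercive* if its sublevel sets are bounded.

**Theorem 3.2.** *Let Assumptions 1 and 2 hold, and let (3) be dissipative with respect to $\ell$ with a coercive storage function. Then, for every $x_0\in\mathbb R^n$ and every sequence $0\le T_k\to\infty$, the family $(\mathcal F_T)$, with free or with prescribed tails, is $(T_k)$-pattern preserving.*

**Remark 3.3 (On the hypotheses).** This contains [1, Theorem 3.3], which is stated for prescribed tails. There, $\ell=\ell_1(t,x)+\ell_2(t,x,u)$ with $\ell_1$ normal, $\ell_2$ normal convex and $\ell_i\ge-\gamma_i$ for some $\gamma_i\in L^1(0,\infty)$. So Assumption 2 holds with $\gamma=|\gamma_1|+|\gamma_2|$. Our condition on $u_f$ is hypothesis (b1) of [1], and Assumption 1 is the same in both papers. Two further hypotheses of [1] are not needed:

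- the higher integrability of the data in Assumption 1, with exponents $q$ and $pq/(p-q)$ for some $q\in(1,p)$;
- hypothesis (b2), an integrable upper bound on $\ell_2(t,x,u_f(t,x))$ for $x$ in compact sets.

The proof uses two lemmas on a fixed bounded interval. Neither involves dissipativity. Inside integrals we omit the time argument of states and controls.

### 3.1 Convergence of the states

**Lemma 3.4.** *Let Assumption 1 hold. Let $u_k,u\in\mathcal U$, and let $T>0$ be smaller than $\theta(u)$ and every $\theta(u_k)$. If $u_k\to u$ weakly\* in $L^p(0,T)$, then $x^{u_k}\to x^u$ uniformly on $[0,T]$.*

*Proof.* Write $x=x^u$ and $x_k=x^{u_k}$. Let $H$ be the closed ball about the origin of radius $1+\max_{[0,T]}|x|$. The function $\beta(t):=b(t,x(t))$ lies in $L^{p'}(0,T)$, so
$$\rho_k(t):=\int_0^t\beta\,(u_k-u)\,ds\longrightarrow0\qquad\text{for each }t\in[0,T].$$
The $\rho_k$ are equicontinuous, because $p'<\infty$ and
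$$|\rho_k(t)-\rho_k(s)|\le\|\beta\|_{L^{p'}(s,t)}\|u_k-u\|_{L^p(0,T)}.$$
Hence $\delta_k:=\max_{[0,T]}|\rho_k|\to0$. By Hölder's inequality, the functions $L_k:=A_H+B_H|u_k|$ satisfy $\int_0^TL_k\le C$ with $C$ independent of $k$.

Let $t_k\in[0,T]$ be the largest time such that $|x_k-x|\le1$ on $[0,t_k]$. On this interval both states lie in $H$. Subtracting their equations gives
$$x_k(t)-x(t)=\rho_k(t)+\int_0^t\Big(a(s,x_k)-a(s,x)+\big(b(s,x_k)-b(s,x)\big)u_k\Big)ds,$$
and therefore
$$|x_k(t)-x(t)|\le\delta_k+\int_0^tL_k\,|x_k-x|\,ds\qquad(0\le t\le t_k).$$
By Gronwall's inequality, $|x_k-x|\le\delta_ke^C$ on $[0,t_k]$. For large $k$ this bound is less than $1$, so continuity forces $t_k=T$. ∎

### 3.2 Semicontinuity of the cost

We use two textbook facts [8, Chapter I]. By Mazur's lemma, the weak limit of a sequence in a normed space lies in the norm closure of the convex hull of each tail of the sequence. Also, a lower semicontinuous convex function $\mathbb R^m\to[0,\infty]$ is the supremum of its affine minorants. Subtracting small constants, we may restrict to minorants lying strictly below it.

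**Lemma 3.5.** *Let $T<\infty$, and let $f$ be a normal convex integrand that is nonnegative for almost all $t$. Let $x_k\to x$ pointwise on $(0,T)$, with $x_k$ measurable, and let $u_k\to u$ weakly\* in $L^p(0,T)$. Then*
$$\int_0^Tf(t,x,u)\,dt\le\limsup_{k\to\infty}\int_0^Tf(t,x_k,u_k)\,dt.$$

*Proof.* Fix $r\in(1,p)$. Then $u_k\to u$ weakly in $L^r(0,T)$, and $C:=\sup_k\int_0^T|u_k|^r$ is finite. Mazur's lemma gives finite convex combinations $v_k=\sum_{i\ge k}\lambda_{ki}u_i$ with $\|v_k-u\|_{L^r(0,T)}\le2^{-k}$. In particular, $v_k\to u$ almost everywhere. For $\varepsilon>0$ put
$$g_i(t):=f(t,x_i(t),u_i(t))+\varepsilon|u_i(t)|^r,\qquad G_k:=\sum_{i\ge k}\lambda_{ki}\,g_i,$$
omitting the terms with zero weight.

Fix $t$ outside the exceptional null sets, and let $h$ be an affine function with $h<f(t,x(t),\cdot)$ on $\mathbb R^m$. We claim that
$$g_i(t)>h(u_i(t))\quad\text{for all large }i.\tag{6}$$
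Otherwise $\varepsilon|u_i(t)|^r\le g_i(t)\le h(u_i(t))$ for infinitely many $i$. Since $r>1$, these $u_i(t)$ are bounded and have a cluster point $w$. Lower semicontinuity then gives $f(t,x(t),w)\le h(w)$, contrary to the choice of $h$.

Taking convex combinations in (6), we get $G_k(t)\ge h(v_k(t))$ for large $k$. Letting $k\to\infty$ and then taking the supremum over $h$ gives
$$\liminf_{k\to\infty}G_k(t)\ge f(t,x(t),u(t)).$$
By Fatou's lemma,
$$\int_0^Tf(t,x,u)\,dt\le\liminf_{k\to\infty}\int_0^TG_k\,dt\le\limsup_{i\to\infty}\int_0^Tf(t,x_i,u_i)\,dt+\varepsilon C.$$
Let $\varepsilon\to0$. ∎

### 3.3 Proof of Theorem 3.2

Let $(u_k,x_k)$ be a minimizing sequence as in Definition 2.2. Write
$$u:=u_\infty,\qquad x:=x^u,\qquad\theta:=\theta(u),\qquad V:=\inf\mathcal F_\infty\ge-\|\gamma\|_1.$$
If $V=+\infty$, every control is optimal by Definition 2.1. So assume that $V$ is finite.

*Step 1: The finite-horizon costs.* By (4) and the bound $\ell\ge-\gamma$, each $(v,y)\in\mathcal A_\infty$ satisfies
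$$\inf\mathcal F_{T_k}\le\mathcal J_{T_k}(v,y)\le\mathcal J_\infty(v,y)+\int_{T_k}^\infty\gamma\,dt.$$
Hence $\liminf_k\inf\mathcal F_{T_k}\le V$. Since $(u_k,x_k)$ is minimizing, we may pass to a subsequence along which
$$(u_k,x_k)\in\mathcal A_{T_k}\qquad\text{and}\qquad\limsup_{k\to\infty}\mathcal J_{T_k}(u_k,x_k)\le V.$$

*Step 2: The cost of the limit trajectory.* Fix $0<T<\theta$. For large $k$ we have $T<T_k<\theta(u_k)$ and $x_k=x^{u_k}$ on $[0,T]$. By Lemmas 2.3 and 3.4, $u_k\to u$ weakly* in $L^p(0,T)$ and $x_k\to x$ uniformly on $[0,T]$. Apply Lemma 3.5 to $f:=\ell+\gamma$. As $f\ge0$, we may then enlarge the interval on the right-hand side from $[0,T]$ to $[0,T_k]$:
$$\int_0^Tf(t,x,u)\,dt\le\limsup_{k\to\infty}\int_0^{T_k}f(t,x_k,u_k)\,dt\le V+\|\gamma\|_1.\tag{7}$$

*Step 3: No blow-up.* Since $\ell\le f$, inequalities (5) and (7) give
$$S(x(T))\le S(x_0)+V+\|\gamma\|_1\qquad\text{for all }T\in(0,\theta).$$
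As $S$ is coercive, $x$ is bounded. Hence $\theta=\infty$, that is, $(u,x)\in\mathcal A_\infty$.

*Step 4: Optimality.* Let $T\to\infty$ in (7). By monotone convergence,
$$\mathcal J_\infty(u,x)+\|\gamma\|_1\le V+\|\gamma\|_1.$$
Thus $\mathcal F_\infty(u,x)=V$, and $u_\infty$ is optimal. ∎

## 4 Examples and Applications

Dissipativity was used only in Step 3. The remaining steps identify exactly when a limit control is optimal.

**Proposition 4.1.** *Let Assumptions 1 and 2 hold, and suppose that $\inf\mathcal F_\infty<\infty$. The limit control $u_\infty$ of a minimizing sequence as in Definition 2.2 is optimal for $\mathcal F_\infty$ if and only if $\theta(u_\infty)=\infty$.*

*Proof.* If $\theta(u_\infty)=\infty$, Steps 1, 2 and 4 prove optimality. Otherwise $\mathcal F_\infty(u_\infty,\cdot)\equiv+\infty$, so $u_\infty$ is not optimal. ∎

In particular, under Assumptions 1 and 2, the family is pattern preserving whenever all solutions of (3) are global.

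**Example 4.2 (No coercive storage function).** Take $p=\infty$ and
$$x'=(1-u)x,\qquad x(0)=1,\qquad\ell(t,x,u)=\big(\tfrac13|u|+|x|\big)e^{-2t}+\chi_{[0,2]}(u).$$
This is [1, Example 4.2], where it is shown that no coercive storage function exists and a separate argument for pattern preservation is sketched. Assumptions 1 and 2 hold, and every solution $x^u(t)=\exp\int_0^t(1-u)\,ds$ is global. So pattern preservation follows from Proposition 4.1. △

**Example 4.3 (Coercivity cannot simply be deleted).** Take $p=\infty$ and the dynamics of [1, Example 3.6],
$$x'=\mathbf 1_{[0,1]}(t)\,u\,x^2,\qquad x(0)=1,$$
now with $\ell=\chi_{[0,1]}(u)$ and, for prescribed tails, $u_f=0$. Assumptions 1 and 2 hold, $S\equiv0$ is a storage function, and $\inf\mathcal F_T=0$ for all $T\in(0,\infty]$.

For $T_k=k\ge1$, the control $u_k=(1-1/k)\mathbf 1_{[0,1]}$ has a global solution and zero cost, so it is optimal for $\mathcal F_{T_k}$. This sequence has the form (1) with $N=1$, and its limit control is $u_\infty=\mathbf 1_{[0,1]}$. The corresponding solution $1/(1-t)$ blows up at $t=1$. Hence $u_\infty$ is not optimal, and the family is not $(T_k)$-pattern preserving. △

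## 5 Conclusions

The pattern-preservation theorem of [1] follows from a Gronwall estimate and a semicontinuity inequality on bounded intervals, together with one application of the dissipation inequality. The equi-coercivity and $\Gamma$-convergence statements of [1] are of independent interest, and they are neither used nor reproved here. For feasible infinite-horizon problems satisfying Assumptions 1 and 2, finite-time blow-up of a limit trajectory is the only obstruction to pattern preservation, and a coercive storage function excludes it.
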